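# Optimal Outlier Forgiveness in Multi-image Super-Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract** A burst of $N$ images used for super-resolution by a factor $M$ has redundancy that can absorb outliers, and a sparsity assumption should free more of it. We determine how many outliers can be absorbed, for the exact sinc model and outliers at arbitrary pixels. For bounded band-limited images, some choice of $N$ translations stably forgives $\bar K$ outliers per unit area (one low resolution pixel) if and only if $N-2\bar K>(M+1)^2-1$. For piecewise constant images with $\bar S$ jumps per unit area, counted row by row, $N>2\bar K+2\bar S+3M$ is enough, even when outliers overlap jumps. Both results follow from a density theorem valid in every dimension: on an explicit curve, every separated set whose density exceeds Landau's bound by a lower order term is a stable sampling set. For finite images and random motions, we show that jumps and outliers trade one for one, and that no regularizer lets 1-norm data fitting approach this limit.

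**Keywords** multi-image processing, super-resolution, outliers, sparse gradient, Beurling density

## 1 Introduction

Redundant linear observations allow sparse errors to be corrected. This is well understood for random matrices (Candès and Tao 2005) and for one-dimensional band-limited signals (Wolf 1983), where each outlier costs two additional samples.

Multi-image super-resolution (SR) recovers a high resolution (HR) image from $N$ displaced low resolution (LR) images. Without outliers, about $M^2$ images are needed for a zoom factor $M$ (Papoulis 1977; Traonmilin et al 2012; see Fu et al 2026 for the role of pixel size). With outliers, the standard tool is $L^1$ minimization (Farsiu et al 2004), which tolerates a small fraction of contaminated images (Traonmilin et al 2013).

Traonmilin et al (2015) asked whether a sparsity assumption improves this robustness, which they call forgiveness, and how strong the assumption must be. For total variation, they found an improvement when the interpolation kernel has finite length and outliers avoid the jumps of the image. For the sinc kernel they observed only a limited gain. Behind their question lies a more basic one: how many outliers can a burst forgive at all, with or without sparsity? Coherence bounds (Studer et al 2012) give only sufficient conditions. Results on generic matrices do not apply, since a burst has only $2N$ translation parameters, whatever the image size.

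The main obstacle is two-dimensional. On the line, every separated set of density above the Nyquist rate is a stable sampling set (Beurling 1989), so it does not matter which samples are lost. In the plane, density is necessary (Landau 1967) but not sufficient, because band-limited functions vanish along curves (Olevskii and Ulanovskii 2012). Work on sampling trajectories finds curves that contain some sampling set (Unnikrishnan and Vetterli 2013; Jaming et al 2021). Arbitrary outliers require that *every* sufficiently dense subset be one. We show that this can be achieved at nearly the Landau rate.

### 1.1 Outline and contributions

In **Section 2**, we describe the model and define forgiveness independently of any algorithm. In **Section 3**, we construct a periodic curve in $\mathbb R^d$ on which density above $(M+1)^d-1$ implies stable sampling for a cubic spectrum of side $M$. Landau's necessary density is $M^d$. In **Section 4**, we take LR images of size $l\times l$ and random motions. If the gradient has $S$ nonzero pixels, the largest number of outliers that can be forgiven is
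$$\tfrac12\big(Nl^2-\min(2S,M^2l^2)\big)+O(Ml^2).$$
For large $N$, an $L^1$ data term fails with $O(N/M^2)$ outliers, whatever the regularizer. In **Section 5**, we place the translations on the curves of Section 3. This gives the exact threshold for forgiveness that is stable uniformly in the image size, its improvement under a sparse gradient, and a method that removes outliers by solving two linear systems.

Several ideas are borrowed. Evaluation on a curve underlies algebraic-geometric codes (Goppa 1981) and the Padua points (Bos et al 2006). Our curves are of the Lee–Yang type used for Fourier quasicrystals (Kurasov and Sarnak 2020; Alon and Kummer 2025). Potentials with poles at the samples are a known route to density theorems (Berndtsson and Ortega Cerdà 1995), and the passage from uniqueness to stability is Beurling's. Section 4 combines the Horace method (Hirschowitz 1985) with degeneration to initial monomials (Eisenbud 1995, Chapter 15).

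## 2 Multi-image acquisition model

### 2.1 Forward model

Lengths are measured in LR pixels. Let $M,l$ be positive integers and $m=Ml$. An HR image is a real array $u$ on $(\mathbb Z/m\mathbb Z)^2$, with Fourier coefficients $\hat u(k)=m^{-2}\sum_pu(p)e^{-2\pi\mathrm i k\cdot p/m}$. Its sinc interpolant is
$$f_u(x)=\sum_{k\in I^2}\gamma(k_1)\gamma(k_2)\,\hat u(k)\,e^{2\pi\mathrm i k\cdot x/l},\qquad I=\mathbb Z\cap[-m/2,m/2],\tag{1}$$
where $\gamma(\pm m/2)=1/2$ and $\gamma=1$ elsewhere. Thus $f_u(p/M)=u(p)$. Given known translations $t_1,\dots,t_N$, the burst is
$$Au=\big(f_u(t_i+n)\big)_{1\le i\le N,\ n\in\{0,\dots,l-1\}^2}.\tag{2}$$

To obtain bounds independent of $l$, we also use infinite images. For $\beta\in[0,\infty)^d$, let $\mathcal B_\beta$ be the space of real bounded continuous functions on $\mathbb R^d$ with spectrum in $\prod_k[-\beta_k/2,\beta_k/2]$. A scalar subscript means that all $\beta_k$ are equal. These are the entire functions, real on $\mathbb R^d$, that satisfy
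$$|f(x)|\le\|f\|_\infty\exp\Big(\pi\sum_k\beta_k|\operatorname{Im}x_k|\Big),\qquad x\in\mathbb C^d\tag{3}$$
(Olevskii and Ulanovskii 2012, Theorem A). In particular, a bounded sequence in $\mathcal B_\beta$ has a subsequence converging locally uniformly to an element of $\mathcal B_\beta$. Every $f_u$ belongs to $\mathcal B_M$.

### 2.2 Variational formulation and previous results

We observe $w=Au_0+v$, where $v$ has at most $K$ nonzero entries, of any size and position. Traonmilin et al (2015) consider
$$\operatorname{argmin}_u\ \|Au-w\|_1+J(u),\tag{4}$$
where $J$ is a penalty $\lambda\|\Psi u\|_1$ or a sparsity constraint on $\Psi u$. For the penalty, they relate success to a non-concentration property. To find the limit of all methods, we replace the data term by the number $\|Au-w\|_0$ of violated equations.

### 2.3 Sparse priors and forgiveness

Let $\Psi$ be a finite family of real circular convolutions, and let $\nu=\dim\ker\Psi$. The support of $\Psi u$ is the set of pixels where at least one of them is nonzero. We call $u$ *$S$-sparse* if this support has at most $S$ pixels. The main examples are the identity ($\nu=0$) and the discrete gradient ($\nu=1$).

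**Definition 1 ($L^0$ forgiving burst.)** $A$ is $K,S$-forgiving if, for every $S$-sparse $u_0$ and every $v$ with $\|v\|_0\le K$, the image $u_0$ is the unique minimizer of $\|Au-(Au_0+v)\|_0$ among $S$-sparse images.

**Proposition 1** *$A$ is $K,S$-forgiving if and only if $\|A(u-u')\|_0>2K$ for all distinct $S$-sparse $u,u'$. If it is not, no method recovers all $S$-sparse images from $K$ outliers.*

*Proof* Under the condition, every competitor of $u_0$ violates more than $K$ equations. If it fails, write $A(u-u')=v'-v$ with $\|v\|_0,\|v'\|_0\le K$. Then $u$ and $u'$ produce the same data. □

For infinite images, outliers are counted per unit area. A set $T\subset\{1,\dots,N\}\times\mathbb Z^d$ is *$(\bar K,R)$-sparse* if, for each block $Q=n_0+\{0,\dots,R-1\}^d$, it has at most $\bar KR^d$ elements $(i,n)$ with $n\in Q$. Here $\bar K\ge0$ is real.

**Definition 2 (Stably forgiving burst.)** The translations $t_1,\dots,t_N$ are stably $\bar K$-forgiving on $\mathcal C\subset\mathcal B_M$ if, for each integer $R\ge1$, there is $C$ such that
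$$\|f-f'\|_\infty\le C\sup_{(i,n)\notin T\cup T'}|(f-f')(t_i+n)|\tag{5}$$
for all $f,f'\in\mathcal C$ and all $(\bar K,R)$-sparse $T,T'$.

*Remark 1* Suppose the data carry noise of size $\varepsilon$ and arbitrary errors on a $(\bar K,R)$-sparse set. By (5), any image of $\mathcal C$ that fits them within $\varepsilon$ outside such a set is within $2C\varepsilon$ of the true image.

## 3 Curves on which density implies sampling

### 3.1 Definitions

A set $Z\subset\mathbb R^d$ is *separated* if the distances between its points are bounded below by a positive number. Its lower density is
$$D^-(Z)=\liminf_{r\to\infty}\ \inf_x\ r^{-d}\,\#\big(Z\cap(x+[0,r)^d)\big).$$
A Blaschke product of degree $b$ is a unimodular constant times a product of $b$ factors $(z-p)/(1-\bar pz)$ with $|p|<1$.

**Definition 3 (Admissible curve.)** Let $B_1(z)=z,B_2,\dots,B_d$ be Blaschke products of degrees $b_k\ge1$, such that $B_1\cdots B_d$ has only simple zeros. The associated admissible curve is the $\mathbb Z^d$-periodic set
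$$\Gamma=\{x\in\mathbb R^d:\ e^{2\pi\mathrm ix_k}=B_k(e^{2\pi\mathrm ix_1})\text{ for all }k\}.$$

For $d\ge2$, $\Gamma$ has infinitely many branches. The condition on the zeros connects them in the complex domain, so a surplus of samples on some branches compensates for losses on others.

### 3.2 Zeros on an admissible curve

**Theorem 1** *Let $\Gamma$ be admissible, and let $Z\subset\Gamma$ be separated with*
$$D^-(Z)>D:=\sum_k\beta_kb_k.$$
*Every $f\in\mathcal B_\beta$ that vanishes on $Z$ vanishes on $\Gamma$.*

*Proof* Assume that $\|f\|_\infty=1$ and that $f$ is not identically zero on $\Gamma$. We build a function on a surface bounded by $\Gamma$ that attains its maximum, yet can attain it neither inside nor on the boundary.

*Step 1: the surface.* Write $z=e^{2\pi\mathrm ix_1}$ and $y_k=\operatorname{Im}x_k$, and set
$$X=\{x\in\mathbb C^d:\ y_1\ge0,\ e^{2\pi\mathrm ix_k}=B_k(z)\text{ for all }k\}.$$
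This is a closed subset of $\mathbb C^d$, on which $y_k=-\frac1{2\pi}\log|B_k(z)|\ge0$. Let $P$ be the zero set of $B_1\cdots B_d$. The map $x\mapsto z$ is a covering of $\{|z|\le1\}\setminus P$ whose fibers are the $\mathbb Z^d$-orbits, and $\Gamma$ lies over the unit circle. A small loop around a zero of $B_k$ adds $1$ to $x_k$ and leaves the other coordinates unchanged. Hence $X$ is connected, and each $f(\cdot+n)$, $n\in\mathbb Z^d$, has isolated zeros on $X$.

We use $z$ as local coordinate. Let $\Delta$ be the Laplacian in $z$, and $\partial_r$ the one-sided outward radial derivative on $|z|=1$. The function
$$\Phi(z)=\sum_k\frac{\beta_k}2\sum_{B_k(p)=0}\log\big(|z-p|\,|1-\bar pz|\big)$$
is harmonic off $P$. On the unit circle, $\operatorname{Re}\frac z{z-p}-\operatorname{Re}\frac{\bar pz}{1-\bar pz}=1$. Therefore
$$\Phi=-\pi\sum_k\beta_ky_k+O(1)\ \text{ on }X,\qquad\partial_r\Phi=D/2\ \text{ on }\Gamma.\tag{6}$$

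*Step 2: the function.* Let $\kappa$ be a smooth radial function on $\mathbb C^d$, positive in the open unit ball and zero outside, with $\int_{\mathbb R^d}\kappa=1$. Let $\chi\ge0$ be smooth, equal to $1$ on the unit ball and supported in the ball of radius $2$. For $R\ge1$, put $\kappa_R=R^{-d}\kappa(\cdot/R)$ and $\chi_R=R^{-d}\chi(\cdot/R)$. Riemann sums give
$$c_R:=\sum_{n\in\mathbb Z^d}\kappa_R(n)\to1,\qquad\liminf_{R\to\infty}\inf_{x\in\mathbb R^d}\sum_{\lambda\in Z}\kappa_R(x-\lambda)\ge D^-(Z).\tag{7}$$
Below, $C$ denotes constants independent of $R$ and $x$. A ball of radius $2R$ contains at most $CR^d$ points of $Z$.

For $\lambda\in Z$, let $\rho_\lambda=|z-e^{2\pi\mathrm i\lambda_1}|$. Define
$$G(x)=\sum_{\lambda\in Z}\chi_R(x-\lambda)\rho_\lambda-\sum_k\sqrt{1+y_k}-\sum_k\log|x_k+\mathrm i|.$$
On $\Gamma$ we have $\partial_rG\le C_0$, with $C_0$ independent of $R$. Fix $\theta,\delta\in(0,1)$ such that
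$$\theta D^-(Z)>D+2\delta C_0,\tag{8}$$
and set
$$H(x)=\sum_{|n|<R}\kappa_R(n)\log|f(x+n)|+c_R\Phi(z)-\theta\sum_{\lambda\in Z}\kappa_R(x-\lambda)\log\rho_\lambda+\delta G(x).\tag{9}$$
We use this formula on the nonempty set $X'$ where $f(x+n)\ne0$ for all $|n|<R$, and put $H=-\infty$ elsewhere.

Suppose $\rho_\lambda=0$ at a point $x^0\in X'$. Then $\lambda=x^0+n$ with $|n|\ge R$, so $\kappa_R(x-\lambda)$ vanishes to infinite order at $x^0$. The corresponding logarithmic term extends to $x^0$ with value and derivative zero. Thus $H$ is finite and continuous on $X'$.

*Step 3: the maximum is attained.* By (3), $\ell_n:=\log|f(x+n)|-\pi\sum_k\beta_ky_k\le0$. Fix a small $\rho_0>0$. If $\rho_\lambda\le\rho_0$, the local inverse of the covering at $\lambda$ gives $n\in\mathbb Z^d$ with $|x+n-\lambda|\le C\rho_\lambda$. Distinct $\lambda$ give distinct $n$, because $Z$ is separated. Since $f(\lambda)=0$ and $f$ is uniformly Lipschitz near $\mathbb R^d$,
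$$|f(x+n)|\le C\rho_\lambda,\qquad|\kappa_R(x-\lambda)-\kappa_R(n)|\le C\rho_\lambda.$$
It follows that $-\kappa_R(x-\lambda)\log\rho_\lambda\le-\kappa_R(n)\ell_n+C$, where the product is zero if $\kappa_R(n)=0$. The terms with $\rho_\lambda>\rho_0$ are bounded. With (6), we obtain a constant $C_R$ such that
$$H(x)\le(1-\theta)\sum_{|n|<R}\kappa_R(n)\ell_n-\delta\sum_k\log|x_k+\mathrm i|+C_R.$$
So $H$ tends to $-\infty$ at infinity and at each point of $X\setminus X'$. It attains its maximum at some $x^*\in X'$.

*Step 4: for large $R$, $x^*$ is not interior.* Write $x_k'=dx_k/dz=B_k'/(2\pi\mathrm iB_k)$ and $|x'|^2=\sum_k|x_k'|^2$. Let
$$U=\sum_\lambda\frac{\chi_R(x-\lambda)}{\rho_\lambda}\ge0,\qquad V=\frac14\sum_k\frac{|x_k'|^2}{(1+y_k)^{3/2}}>0.$$
In the interior of $X'$, all the logarithms in $H$ are harmonic, $\Delta\rho_\lambda=1/\rho_\lambda$, and $\Delta(-\sum_k\sqrt{1+y_k})=V$. Since the $x_k$ are holomorphic, the factors $\kappa_R(x-\lambda)$ and $\chi_R(x-\lambda)$ have gradient $O(R^{-d-1}|x'|)$ and Laplacian $O(R^{-d-2}|x'|^2)$. Hence $\Delta H=\delta(U+V)+E$, where $E=0$ unless all $y_k\le2R$, and
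$$|E|\le\frac C{R^d}\sum_{|x-\lambda|\le R}\Big(\frac{|x'|}{R\rho_\lambda}+\frac{|x'|^2|\log\rho_\lambda|}{R^2}\Big)+C\Big(\frac{|x'|}R+\frac{|x'|^2}{R^2}\Big).\tag{10}$$

Choose $r_0<1$ with $P\subset\{|z|<r_0\}$. For $|z|\ge r_0$, $|x'|$ is bounded, so the first term of (10) is at most $CU/R$. For $|z|<r_0$, we have $1-r_0\le\rho_\lambda\le2$, so it is at most a constant times the second term.

To bound the second term, note that near a zero $p$ of $B_k$, both $|x'|$ and $|x_k'|$ are of order $|z-p|^{-1}$, while $y_k$ is of order $\log|z-p|^{-1}$. So the positive continuous function $V/|x'|$ of $z$ tends to infinity at $P$, and $|x'|\le CV$ everywhere. Also $|x'|^2\le CR^{3/2}V$ when all $y_k\le2R$.

Altogether $|E|\le CR^{-1/2}(U+V)$. For large $R$ we get $\Delta H>0$, which excludes an interior maximum.

*Step 5: for large $R$, $x^*\notin\Gamma$.* The $x_k$ are real along the unit circle, so the $\partial_rx_k$ are purely imaginary there. Since $f$ is real, $\partial_r\log|f(x+n)|=0$ on $\Gamma\cap X'$ for $|n|<R$. Since $\kappa$ is even in $\operatorname{Im}x$, also $\partial_r\kappa_R(x-\lambda)=0$. Finally $\partial_r\log\rho_\lambda=1/2$ when $\rho_\lambda\ne0$, and the logarithmic terms with $\rho_\lambda=0$ contribute nothing by Step 2. Thus, on $\Gamma\cap X'$,
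$$\partial_rH\le\frac{c_RD}2-\frac\theta2\sum_\lambda\kappa_R(x-\lambda)+\delta C_0.$$
By (7) and (8), this is negative for large $R$, uniformly in $x$. At a boundary maximum it would be nonnegative. This contradiction ends the proof. □

*Remark 2* For $d=1$ we have $\Gamma=\mathbb R$, and the theorem is the classical bound on the density of zeros. In any dimension, it extends to complex $f$ with spectrum in any box of sides $\beta_k$: center the box by a modulation, then take real and imaginary parts.

### 3.3 A density theorem

Let $a=M+1$, and let $\Gamma_M$ be the curve given by
$$B_k(z)=\frac{3z^{a^{k-1}}-1}{3-z^{a^{k-1}}},\qquad2\le k\le d.$$
The zeros of $B_k$ are simple and have modulus $3^{-1/a^{k-1}}$, so $\Gamma_M$ is admissible. In the plane, its equation is
$$\tan(\pi x_2)=2\tan\big(\pi(M+1)x_1\big).$$

**Theorem 2** *Let $Z\subset\Gamma_M$ be separated with $D^-(Z)>(M+1)^d-1$. There is $C$ such that*
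$$\|f\|_\infty\le C\sup_{\lambda\in Z}|f(\lambda)|\quad(f\in\mathcal B_M),\qquad\|f\|_2^2\le C\sum_{\lambda\in Z}|f(\lambda)|^2\quad(f\in\mathcal B_M\cap L^2).$$

*Proof* Here $\sum_kb_k=(a^d-1)/M$. Choose a number $\beta\in(M,a)$ with $\beta\sum_kb_k<D^-(Z)$. We first show that $f\in\mathcal B_\beta$ vanishing on $Z$ is zero.

Let $\Gamma^k$ be the set of $x\in\mathbb R^d$ such that, for some $|z|=1$, $e^{2\pi\mathrm ix_j}=B_j(z)$ for all $j\ge k$. Then $\Gamma^1=\Gamma_M$ and $\Gamma^d=\mathbb R^d$. By Theorem 1, $f$ vanishes on $\Gamma^1$. For $k<d$, the set $\Gamma^{k+1}$ is a union of lines parallel to the $k$th axis. Multiplying $z$ by the $a^k$th roots of unity fixes $B_j(z)$ for $j>k$ and gives $a$ distinct values of $B_k(z)$. So each of these lines meets $\Gamma^k$ in a periodic set of density $a>\beta$. By the case $d=1$ of Theorem 1, vanishing on $\Gamma^k$ implies vanishing on $\Gamma^{k+1}$. Hence $f=0$.

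Now suppose there are $f_j\in\mathcal B_\beta$ with $\|f_j\|_\infty=1$ and $\sup_Z|f_j|\to0$. Choose $n_j\in\mathbb Z^d$ with $\sup_{[0,1]^d}|f_j(\cdot+n_j)|\ge1/2$. Along a subsequence, these translates converge to some $f\ne0$, and the sets $Z-n_j$ converge locally to a separated subset of $\Gamma_M$ of lower density at least $D^-(Z)$. The function $f$ vanishes on that set, which is impossible.

So $Z$ is a stable sampling set for $\mathcal B_\beta$. A separated stable sampling set for bounded functions with spectrum in a neighborhood of a compact set is also one for $L^2$ functions with spectrum in that set (Olevskii and Ulanovskii 2012, Theorem 2.1(ii)). This gives the second inequality. □

## 4 The case of random motions

We return to the finite model (2). Up to a unimodular factor, $f_u(x)$ is a polynomial $p_u$ in $z_1=e^{2\pi\mathrm ix_1/l}$ and $z_2=e^{2\pi\mathrm ix_2/l}$, with exponents $k+\lfloor m/2\rfloor(1,1)\in\{0,\dots,m\}^2$. Image $i$ evaluates $p_u$ on $\tau_i\mu_l^2$, where $\mu_l$ is the group of $l$th roots of unity and $\tau_i=e^{2\pi\mathrm it_i/l}$ coordinatewise.

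### 4.1 Patterns and staircases

**Definition 4 (Determining pattern.)** A pattern is a finite list $(Z_i)$ of subsets of $\mu_l^2$. Its size is $\sum_i|Z_i|$. It determines a finite-dimensional space $V\subset\mathbb C[z_1,z_2]$ if, for some $\tau_i\in(\mathbb C^*)^2$, no nonzero element of $V$ vanishes on all the sets $\tau_iZ_i$.

This means that a minor of the evaluation matrix is a nonzero polynomial in $(\tau_i)$. The property then holds outside a proper algebraic set, and in particular for almost all real translations. We use two consequences.

* (a) If, for some $\tau_1$, the pattern $(Z_2,Z_3,\dots)$ determines $\{p\in V:p|_{\tau_1Z_1}=0\}$, then $(Z_1,Z_2,\dots)$ determines $V$.
* (b) A pattern that determines $V$ determines $qV$ for any polynomial $q\ne0$, since generic translates avoid the zeros of $q$.

A *staircase* is a set $\Sigma\subset\{0,\dots,m\}^2$ that is closed under decreasing either coordinate. Let $V_\Sigma$ be the span of the monomials with exponents in $\Sigma$.

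**Proposition 2** *Every pattern of size greater than $|\Sigma|-1+2m(l-1)$ determines $V_\Sigma$.*

*Proof* We may assume $\Sigma\neq\emptyset$. For $j\ge0$, let $c_j=\#\{a:(a,j)\in\Sigma\}$, and put $c_j=c_0$ for $j<0$. This sequence is nonincreasing. Let $\Sigma_j=\{(a,b)\in\mathbb N^2:(a,b+j)\in\Sigma\}$. For a finite set $Y$ contained in the $l$ lines $z_2=\zeta$, $\zeta\in\mu_l$, put
$$W(j,Y)=\{p\in V_{\Sigma_j}:p|_Y=0\}.$$
These polynomials have degree less than $c_j$ in $z_1$. So if the line $z_2=\zeta$ carries at least $c_j$ points of $Y$, then
$$W(j,Y)=(z_2-\zeta)\,W\big(j+1,\ Y\setminus\{z_2=\zeta\}\big).\tag{11}$$

Choose nonzero $\alpha_i$ with distinct $l$th powers, and start from $j=0$, $Y=\emptyset$. In round $i$, add the points $(\alpha_i,1)Z_i$ to $Y$. They are all new, and at most $l$ lie on each line. Then, while some line carries at least $c_j$ points, delete its points and increase $j$ by one.

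Stop if $c_j=0$. In that case $W(j,Y)=\{0\}$. Going backwards with (a), (b) and (11) shows that the pattern determines $V_\Sigma$.

Suppose instead that the last round ends at a level $j^*$ with $c_{j^*}>0$, so $j^*\le m$. A round that begins at level $j_0$ begins with at most $c_{j_0}-1$ points on each line. It contains at most $l$ deletions, since each one empties a line. Hence a deletion at level $j$ has $j_0\ge j-l+1$ and removes at most $c_{j-l+1}+l-1$ points. At most $l(c_{j^*}-1)$ points remain at the end. The size of the pattern is therefore at most
$$\sum_{j=0}^{j^*-1}(c_{j-l+1}+l-1)+l(c_{j^*}-1)\le\sum_{j=1-l}^{j^*}c_j+m(l-1)-l\le|\Sigma|-1+2m(l-1),$$
where we used $c_0\le m+1$. This contradicts the hypothesis. □

The next result shows that a sparse support behaves like a staircase of the same size, wherever its pixels lie.

**Proposition 3** *Let $L$ be a set of $s$ HR pixels. Let $V$ be the space of polynomials $p_u$, where $u$ is complex and $\Psi u$ is supported in $L$. Every pattern of size greater than $s-1+2m(l-1)+\nu l^2$ determines $V$.*

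*Proof* Order $\mathbb N^2$ lexicographically. The *first position* of a nonzero array is its smallest index with a nonzero entry.

Let $\mathcal E$ be the span of the arrays $(e^{-2\pi\mathrm ik\cdot p/m})_{k\in\mathbb N^2}$, $p\in L$, and let $\Sigma$ be the set of first positions of its nonzero elements. Then $|\Sigma|=\dim\mathcal E=s$, and $\Sigma\subset\{0,\dots,m-1\}^2$ by periodicity. The space $\mathcal E$ is invariant under shifts of $k$. Shifting by one step in either direction lowers the corresponding coordinate of the first position by one, if that coordinate is positive. So $\Sigma$ is a staircase.

The symbols of the convolutions in $\Psi$ have $\nu$ common zeros modulo $m$. Let $V'\subset V$ be the subspace where $\hat u$ vanishes at them. It has codimension at most $\nu$. If $0\ne p_u\in V'$, some symbol $\psi$ is nonzero at the frequency of the first monomial of $p_u$. The array $\psi\hat u$, indexed like $p_u$, belongs to $\mathcal E$ and has the same first position. So the first monomial of $p_u$ has its exponent in $\Sigma$.

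Take a basis of $V'$ with distinct first monomials, each with coefficient one. If $p$ is a basis element with first monomial $z_1^az_2^b$, then
$$\varepsilon^{-(m+1)a-b}\,p(\varepsilon^{m+1}z_1,\varepsilon z_2)\to z_1^az_2^b\qquad(\varepsilon\to0).$$
Full column rank is an open condition. So if a pattern determines $V_\Sigma$ using $(\tau_i)$, it determines $V'$ using $((\varepsilon^{m+1},\varepsilon)\tau_i)$ for small $\varepsilon$. By Proposition 2, every pattern of size greater than $r=s-1+2m(l-1)$ determines $V'$.

It remains to see that adding one dimension increases such a bound $r$ by at most $l^2$. In a pattern of size greater than $r+l^2$, take the shortest initial segment of size greater than $r$. With suitable translates, it leaves a subspace of dimension at most one. Its size is at most $r+l^2$, so a later $Z_i$ is nonempty. A generic translate of that $Z_i$ removes the last dimension. □

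### 4.2 The trade-off between sparsity and outliers

**Theorem 3** *Fix $M,l,N$ and $\Psi$. For almost all translations $(t_1,\dots,t_N)$, $A$ is $K,S$-forgiving whenever*
$$2K+2S\le(N-2M-\nu)\,l^2\qquad\text{or}\qquad2K<(N-M^2-2M)\,l^2.\tag{12}$$

*Proof* There are finitely many sets $L$ and patterns of length $N$. Hence almost every choice of translations realizes all the conclusions of Propositions 2 and 3 at once.

Let $h\ne0$ be a difference of two $S$-sparse images. The zero entries of $Ah$ form a pattern on whose translates $p_h$ vanishes. By Proposition 3, there are fewer than $2S+(2M+\nu)l^2$ of them. By Proposition 2 with $\Sigma=\{0,\dots,m\}^2$, there are at most $(M^2+2M)l^2$. Either inequality in (12) gives $\|Ah\|_0>2K$, and Proposition 1 applies. □

*Remark 3* The theorem also holds for almost all compositions of rotations and translations. Indeed, the minors are analytic on this connected family of motions and are nonzero at some translations.

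**Proposition 4 (Sharpness.)** *Let $\Psi$ be the identity or the gradient, and let $A$ be $K,S$-forgiving.*

1. *If $S\ge m+3$, then for any motions, $2K+\min(2S-2m-4,\,m^2)\le Nl^2$.*
2. *If $S\ge2m$, then for any translations, $2K<(N-M)l^2+l$.*

*Proof* 1. Let $s$ be the minimum in the statement, and suppose $s>Nl^2-2K$. By counting dimensions, some $h\ne0$ supported on the first $s$ pixels in raster order has $\|Ah\|_0\le2K$. Cut these pixels into two runs of length at most $S-m-2$. The gradient enlarges a run by at most $m+2$ pixels. So $h$ is a difference of two $S$-sparse images, contrary to Proposition 1.

2. Images supported on one fixed HR row are $2m$-sparse. Their interpolants have the form $g(x_1)\eta(x_2)$, with $\eta$ fixed and $g$ in a space of dimension $m$. One of them, $h\ne0$, vanishes on $\min(m-1,Nl)$ whole columns of the burst. Proposition 1 then forces $2K<Nl^2-(m-1)l$. □

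*Remark 4* Up to $O(Ml^2)$, sparsity starts to help when fewer than half of the HR pixels carry a jump. From there on, each jump removed allows one more outlier. Part 2 shows that a loss of order $Ml^2$ cannot be avoided with translations.

### 4.3 The limits of the $L^1$ data term

**Proposition 5** *Let $m\ge3$, and let $t_1,t_2,\dots$ be independent and uniform on $[0,1)^2$. Let $h$ be the image $(1,2,1)\otimes(1,2,1)$ centered at $0$. Almost surely, for all large $N$ and every function $J$, problem (4) fails to recover either $0$ or $h$ from some data with at most $CN/M^2$ outliers. The constant $C$ is absolute.*

*Proof* We have $f_h(x)=\eta(x_1)\eta(x_2)$, where
$$\eta(x)=\frac4m\sum_{k\in I}\cos^2(\pi k/m)\,e^{2\pi\mathrm ikx/l}.$$
The coefficients are nonnegative and sum to $2$, so $\eta\ge1$ for $|x|\le1/(3M)$. Their second differences have absolute sum $O(m^{-2})$, so $|\eta(x)|=O((Mx)^{-2})$ for $|x|\le l/2$. Hence, for an absolute $r$, the part of the period inside $[-r/M,r/M]^2$ carries more than half of $\int|f_h|$.

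Let $T$ index the samples in that part. By the law of large numbers, eventually $|T|\le5r^2N/M^2$ and $\|(Ah)_T\|_1>\|(Ah)_{T^c}\|_1$. Recovering $0$ from the data $(Ah)_T$, and $h$ from the data $(Ah)_{T^c}$, would require
$$\|(Ah)_T\|_1+J(0)<\|(Ah)_{T^c}\|_1+J(h),\qquad\|(Ah)_T\|_1+J(h)<\|(Ah)_{T^c}\|_1+J(0).$$
Their sum is a contradiction. □

## 5 Application to stable super-resolution

Theorem 3 concerns exact recovery and gives no control of the conditioning as $l$ grows. We now obtain such control by choosing the translations on an admissible curve.

### 5.1 The exact threshold without a prior

**Theorem 4** *There exist $N$ translations that are stably $\bar K$-forgiving on $\mathcal B_M$ if and only if*
$$N-2\bar K>(M+1)^d-1.\tag{13}$$
*In that case, any $N$ points of $\Gamma_M$ that are distinct modulo $\mathbb Z^d$ have this property.*

*Proof* Assume (13), take such points, and suppose (5) fails for some $R$. We get $h_j\in\mathcal B_M$ with $\|h_j\|_\infty=1$, whose samples are at most $1/j$ in absolute value outside a $(2\bar K,R)$-sparse set $T_j$. After integer translations, $\sup_{[0,1]^d}|h_j|\ge1/2$.

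Along a subsequence, $h_j\to h\ne0$ locally uniformly, and $T_j$ converges pointwise to a $(2\bar K,R)$-sparse set $T$. Then $h$ vanishes on $\{t_i+n:(i,n)\notin T\}$. This is a separated subset of $\Gamma_M$ of lower density at least $N-2\bar K$, contrary to Theorem 2.

Conversely, suppose (13) fails, and take any translations. The real trigonometric sums with frequencies in $\{-M/2,-M/2+1,\dots,M/2\}^d$ form a subspace of $\mathcal B_M$ of dimension $(M+1)^d$. They satisfy $h(x+n)=\pm h(x)$ for $n\in\mathbb Z^d$. So some $h\ne0$ vanishes on $\min(N,(M+1)^d-1)$ whole images, and at most $2\bar K$ images remain. Split their samples according to the parity of $n_1$. This gives two $(\bar K,2)$-sparse sets, for which (5) fails with $f=h$ and $f'=0$. □

*Remark 5* Regular pixel shifting is strictly worse. Take $N=q^2$ translations on $(\mathbb Z/q)^2$, with $q>M+1$. The image
$$\prod_{0\le j<M}\sin\pi(x_1-j/q)\,\sin\pi(x_2-j/q)$$
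belongs to $\mathcal B_M$ and is seen by only $(q-M)^2$ of them. For $M=3$ and $N=36$, the grid requires $\bar K<4.5$, while the curve allows every $\bar K<10.5$.

### 5.2 A sparse gradient improves stable forgiveness

Let $\bar S\ge0$, $\sigma=\bar S/M$, and let $R_0\geq1$ be an integer. Define $\mathcal C(\bar S,R_0)$ as the set of $f\in\mathcal B_M$ on $\mathbb R^2$ such that, on each HR row, at most $\sigma R_0$ of any $MR_0$ consecutive differences
$$f\big((p+(1,0))/M\big)-f(p/M),\qquad p\in\mathbb Z^2,$$
are nonzero. Each row thus crosses at most $\sigma$ edges per unit length, which makes $\bar S$ jumps per unit area.

**Theorem 5** *For all $M,\bar S,R_0$, there is an admissible curve with the following property. Any $N$ of its points that are distinct modulo $\mathbb Z^2$ are stably $\bar K$-forgiving on $\mathcal C(\bar S,R_0)$, provided that*
$$N>2\bar K+2\bar S+3M.\tag{14}$$

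*Proof* Let $b=\lfloor2\sigma\rfloor+2$, so that (14) gives $N-2\bar K>M(1+b)$. If $b>M$, Theorem 4 applies. Assume $b\le M$, and put $\xi_j=(j-\frac12)/M$ for $1\le j\le b$.

*Step 1: one row.* Let $\mathcal R$ be the set of $g\in\mathcal B_M$ on $\mathbb R$ with at most $2\sigma R_0$ nonzero differences $g((p+1)/M)-g(p/M)$ among any $MR_0$ consecutive ones. It is invariant under scalar multiplication and integer translation, and closed under bounded locally uniform limits.

Suppose $g\in\mathcal R$ vanishes on all the sets $\xi_j+\mathbb Z$. Then $g(\cdot+1/M)-g$ vanishes on a subset of $\mathbb Z/M$ of lower density at least $M-2\sigma$. It also vanishes on $\xi_j+\mathbb Z$ for $j<b$. These sets are disjoint and lie in $\mathbb Z/(2M)$, and $M-2\sigma+b-1>M$. By the case $d=1$ of Theorem 1, $g$ has period $1/M$. Its spectrum then makes it constant, so $g=0$.

The same conclusion holds if each $\xi_j$ is replaced by a point within some $\eta>0$ of it. Otherwise we could normalize a sequence of counterexamples, translate them by integers, and pass to a nonzero limit in $\mathcal R$ that vanishes on all the sets $\xi_j+\mathbb Z$.

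*Step 2: the curve.* Put $\zeta_j=e^{2\pi\mathrm i\xi_j}$, $\omega=e^{\mathrm i\pi/(2M)}$ and, for $\varepsilon>0$,
$$F(z)=\sum_{j=1}^b\frac{\zeta_j+z}{\zeta_j-z},\qquad B_2(z)=\omega\,\frac{\varepsilon F(z)-1}{\varepsilon F(z)+1}.$$
The rational function $F$ has degree $b$, has positive real part in the unit disc, and is imaginary on the circle. So $B_2$ is a Blaschke product of degree $b$.

For fixed $c\in\mathbb C^*$ and small $\varepsilon$, the $b$ solutions of $\varepsilon F=c$ are simple, with one near each pole $\zeta_j$. Taking $c=1$ shows that the zeros of $B_2$ are simple and nonzero. So $B_2$ defines an admissible curve $\Gamma$.

If $\zeta^M=1$, the equation $B_2(z)=\zeta$ has this form with $c=(\omega+\zeta)/(\omega-\zeta)\in\mathbb C^*$, and its solutions lie on the unit circle. We can therefore fix $\varepsilon$ so that each HR row $x_2=p_2/M$ meets $\Gamma$ at abscissas $\xi_j'+\mathbb Z$, $1\le j\le b$, with $|\xi_j'-\xi_j|<\eta$.

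*Step 3: stability.* If (5) fails, the limiting argument of Theorem 4 gives $0\ne h\in\mathcal B_M$ whose HR rows belong to $\mathcal R$. It vanishes on a separated subset of $\Gamma$ of lower density greater than $M(1+b)$. By Theorem 1, $h$ vanishes on $\Gamma$. By Steps 1 and 2, it vanishes on all the lines $x_2\in\mathbb Z/M$.

For fixed real $x_1$, the quotient $h(x)/\sin(\pi Mx_2)$ is then entire in $x_2$, and it is bounded by (3) and the maximum principle. Hence $h(x)=c(x_1)\sin(\pi Mx_2)$ with $c$ continuous. The curve has a point above every $x_1$, and the sine is nonzero there except for finitely many $x_1$ modulo $1$. So $c=0$, a contradiction. □

*Remark 6* No relation between outliers and jumps is assumed. For a fixed number $\sigma$ of edges per unit length, (14) reads $N>2\bar K+(2\sigma+3)M$. The number of images is then linear in the zoom factor instead of quadratic.

*Remark 7* The coefficients of $\bar K$ and $\bar S$ are optimal. Suppose $j=\lfloor\sigma R_0\rfloor\ge2$, and take $l=R_0$. An image supported on $s=\min(2j-2,m)$ consecutive HR columns per period is a difference of two elements of $\mathcal C(\bar S,R_0)$. These images form a space of dimension $sm$. Counting as in Proposition 4 gives $Nl^2\ge2\lfloor\bar Kl^2\rfloor+sm$. So any translations need
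$$N\ge2\bar K+\min(2\bar S,M^2)-6M/R_0.$$

### 5.3 Outlier detection by linear algebra

On an admissible curve, outliers can be found without a combinatorial search. We adapt the error-locator method for algebraic-geometric codes (Skorobogatov and Vlăduţ 1990).

**Proposition 6** *In the finite model, let the $t_i$ be distinct modulo $\mathbb Z^2$ and lie on an admissible curve with $b_2=b$. Let $w=Au_0+v$, where $\|v\|_0\le K$ and*
$$2K<\big(N-M(b+1)-b\big)\,l^2.$$
*Then $Au_0$ is obtained from $w$ by solving two linear systems. On $\Gamma_M$, they return $u_0$ itself.*

*Proof* Let $j=\lfloor K/(bl)\rfloor$ and $E=\{0,\dots,bl-1\}\times\{0,\dots,j\}$. Find trigonometric polynomials $g\ne0$ and $h$, with frequencies in $E/l$ and $(E+I^2)/l$ respectively, such that
$$h(t_i+n)=g(t_i+n)\,w_{i,n}\qquad\text{for all }i,n.$$
A solution exists: since $|E|>K$, we can take $g$ vanishing at the outliers and $h=gf_{u_0}$.

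For any solution, $h-gf_{u_0}$ has spectrum in a box of sides $M+b$ and $M+j/l$. It vanishes on a periodic subset of the curve of density at least
$$N-K/l^2>(M+b)+b(M+j/l).$$
By Theorem 1 and Remark 2, it vanishes on the curve. Hence $g$ vanishes at every outlier.

However, $g$ does not vanish on the whole curve, because each horizontal line meets the curve with density $b$ and the horizontal bandwidth of $g$ is less than $b$. By Theorem 1, $g$ vanishes at no more than $bl^2+K$ samples. The other samples are clean, and there are more than $M(b+1)l^2$ of them.

Solve $Au=w$ on these samples. By Theorem 1, every solution has $f_u=f_{u_0}$ on the curve, so $Au=Au_0$. On $\Gamma_M$, Theorem 2 gives $u=u_0$. □

## 6 Conclusion

Each outlier costs two samples and each jump costs two samples, up to an overhead of order $M$ images. This holds for the sinc model and for overlapping supports. Random motions reach this limit for exact recovery, and motions on an admissible curve reach it stably. The much weaker forgiveness of regularized $L^1$ super-resolution is therefore due to its data term.

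Three questions remain open. Our stability constants come from compactness and are not explicit. We do not know whether random motions reach the stable threshold (13). Finally, Proposition 6 assumes noiseless data and designed motions, and we have no efficient algorithm attaining (12) for random motions.
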